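# First-Order Conditions for Isolated Minimizers in Vector Optimization at Almost Every Constraint Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev, Guerraggio and Rocca characterized the isolated minimizers of first order of a cone-constrained $C^{0,1}$ vector problem by a strict multiplier rule in Dini derivatives. The necessity of this rule requires a constraint qualification. We determine how far the qualification can be removed when the constraint is shifted along an interior direction of its cone. Let the problem have $m$ locally Lipschitz objectives and a $C^{\ell,\alpha}$ constraint function, with $r=\ell+\alpha\ge1$. If $r>2$, let the constraint cone be a countable union of $C^{\ell,\alpha}$ manifolds, as every semialgebraic cone is. Then for almost every shift the characterization holds without qualification at every feasible point if $r\ge m$, and outside a set of zero $(m-r)$-dimensional Hausdorff measure if $r<m$. The threshold $C^{m-1,1}$ and the exponent $m-r$ are sharp and do not depend on the number of variables. For cones with empty interior the same holds for shifts along a relative interior direction, at the points where the equality part of the constraint is qualified.

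*Key words:* Vector optimization, Isolated minimizers, Dini derivatives, Constraint qualifications, Morse–Sard theorem.

*Math. Subject Classification:* 90C29, 90C31, 49J52, 58C25.

## 1 Introduction

Our subject is the constrained vector problem

$$f(x)\to\min\nolimits_C,\quad g(x)\in-K. \tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^{0,1}$, that is locally Lipschitz, and $C\subsetneq\mathbb R^m$ and $K\subset\mathbb R^p$ are closed convex cones. These assumptions stand throughout.

The main theorem of Ginchev, Guerraggio, Rocca [9] gives a condition $\mathbb S'_{0,1}$ in Dini derivatives which is sufficient for a feasible point $x^0$ to be an isolated minimizer of first order. It also gives a reversal: the condition is necessary under a constraint qualification $\mathbb Q_{0,1}(x^0)$ of Kuhn–Tucker type. We improve this reversal. The necessary conditions for weak efficiency in [9] are left as they are.

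At a prescribed point, no weaker assumption on the constraints alone can replace $\mathbb Q_{0,1}(x^0)$, as we check in Section 2. We therefore fix a vector $e$ in the relative interior of $K$ and study the problems

$$f(x)\to\min\nolimits_C,\quad g(x)-se\in-K, \tag{2}$$

for almost every *level* $s\in\mathbb R$.

Section 3 contains preparatory lemmas and Section 4 the main result. To describe it, suppose that $K$ is semialgebraic and has interior points. If $g$ is $C^{m-1,1}$, then at almost every level condition $\mathbb S'_{0,1}$ characterizes *all* isolated minimizers of first order, with no constraint qualification and for any $n$. If $g$ is $C^{\ell,\alpha}$ with $1\le r=\ell+\alpha<m$, then at almost every level the exceptions have zero $(m-r)$-dimensional Hausdorff measure. Away from the exceptions, the Dini derivatives also give the exact growth rate of an isolated minimizer.

Semialgebraicity is not needed when $r\le2$. Thus for one objective and $\operatorname{int}K\ne\emptyset$, the original $C^{0,1}$ assumptions give the reversal at almost every level. This is so even though $\mathbb Q_{0,1}$ may fail at the minimizer for almost every level. If $\operatorname{int}K=\emptyset$, a qualification remains necessary, but only for the equalities contained in the constraint. Section 5 shows that the exponents are sharp and that the remaining hypotheses cannot be omitted.

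Isolated minimizers were studied by Auslender [1] for scalar problems and by Jiménez [15] for vector problems. The theory of [9] was continued in Ginchev, Guerraggio, Rocca [10, 11], and first-order conditions for stable data are given in Jiménez, Novo [16]. The reversals known to us either assume a constraint qualification or use tangent directions of the feasible set itself.

Removing a qualification by perturbation is a classical idea. Spingarn, Rockafellar [21] use Sard's theorem to obtain regularity of all feasible points for almost every right-hand side, which takes a number of derivatives growing with $n$. Drusvyatskiy, Ioffe, Lewis [5] and Bolte, Hochart, Pauwels [3] work with semialgebraic or definable functions, and [3] treats one-parameter shifts like (2). Clarke [4] proved that scalar Lipschitz programs with inequality constraints are calm for almost every right-hand side. This gives Kuhn–Tucker multipliers, but not the strict inequality in $\mathbb S'_{0,1}$.

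Our measure estimates use the methods of Morse [18], Norton [19], Bates [2] and Moreira [17]. General theorems of this kind, including estimates of Dubovitskii type on level sets, are in Ferone, Korobkov, Roviello [6, 7]. The new point is that the isolated minimizers of first order of *all levels together* split into countably many sets on which $f$ is bi-Lipschitz. The Sard argument can then be carried out in $\mathbb R^m$ instead of $\mathbb R^n$. For $C^{0,1}$ constraints we replace the qualification by a comparison with minimizers of slightly higher levels.

## 2 Concepts of optimality and constraint qualifications

The unit sphere of $\mathbb R^n$ is $S$. The positive polar of a cone $M$ is $M'$, and the linear span of $K$ is $\mathbf L_K$. We write $d(x,M)$ for the distance to a set and $\mathcal H^q$ for the $q$-dimensional Hausdorff outer measure.

A number $r\ge1$ is always written as $r=\ell+\alpha$, with $\ell\ge0$ an integer and $0<\alpha\le1$. A function is $C^{\ell,\alpha}$ if it is $C^\ell$ and its $\ell$-th derivative is locally Hölder with exponent $\alpha$. So $r=1$ corresponds to $C^{0,1}$ and $r=m$ to $C^{m-1,1}$.

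The oriented distance of Hiriart-Urruty [14] from $y$ to $-C$ is

$$D(y)=\max\{\langle\xi,y\rangle\mid \xi\in C',\ \|\xi\|=1\}.$$

It is positively homogeneous and Lipschitz with constant 1, and $D(y)\le0$ exactly when $y\in-C$. Let $G_s$ be the feasible set of (2).

**Definition 1** ([9]) *A point $x^0\in G_s$ is an isolated minimizer of order $\kappa$ of (2) if, for some $a>0$, the inequality $D(f(x)-f(x^0))\ge a\|x-x^0\|^\kappa$ holds for all $x\in G_s$ near $x^0$.*

For $\kappa=1$ this means that the *growth rate*

$$A_s(x^0)=\liminf_{x\to x^0,\ x\in G_s\setminus\{x^0\}}\frac{D(f(x)-f(x^0))}{\|x-x^0\|} \tag{3}$$

is positive. At an isolated point of $G_s$ the rate is $+\infty$.

The Dini derivative $(f,g)'_u(x^0)$ consists of all limits

$$(y,z)=\lim_k\frac1{t_k}\big(f(x^0+t_ku)-f(x^0),\ g(x^0+t_ku)-g(x^0)\big),\qquad t_k\to+0.$$

By the Lipschitz property these quotients are bounded, and their limit does not change if $u$ is replaced by $u^k\to u$.

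For $x^0\in G_s$ put

$$K'_s(x^0)=\{\eta\in K'\mid\langle\eta,g(x^0)-se\rangle=0\},\qquad K_s(x^0)=(K'_s(x^0))'.$$

We consider the sufficient condition of [9] and a quantitative form of it, with $a>0$:

$$\mathbb S'_{0,1}:\quad\begin{array}{c}\forall u\in S\ \ \forall (y,z)\in(f,g)'_u(x^0)\ \ \exists(\xi,\eta)\in C'\times K'_s(x^0):\\ \langle\xi,y\rangle+\langle\eta,z\rangle>0,\end{array}$$

$$\mathbb S'(a):\quad\begin{array}{c}\forall u\in S\ \ \forall (y,z)\in(f,g)'_u(x^0)\ \ \exists(\xi,\eta)\in C'\times K'_s(x^0):\\ \|\xi\|=1,\quad\langle\xi,y\rangle+\langle\eta,z\rangle\ge a.\end{array}$$

A pair $(y,z)$ is called *admissible* if $z\in-K_s(x^0)$ and $(y,z)\in(f,g)'_u(x^0)$ for some $u\in S$.

**Lemma 1** *Condition $\mathbb S'_{0,1}$ holds if and only if $D(y)>0$ for all admissible pairs. Condition $\mathbb S'(a)$ holds if and only if $D(y)\ge a$ for all admissible pairs.*

**Proof** If $z\notin-K_s(x^0)$, then $\langle\eta,z\rangle$ is unbounded above on $K_s'(x^0)$, and both inequalities can be satisfied. If $z\in-K_s(x^0)$, the best choice is $\eta=0$. □

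The constraint qualification of [9], written for (2), is

$$\mathbb Q_{0,1}(x^0):\quad\begin{array}{c}\text{if } t_k\to+0\text{ and }\ t_k^{-1}\big(g(x^0+t_ku)-g(x^0)\big)\to z\in-K_s(x^0),\\ \text{then there are }u^k\to u\text{ with } g(x^0+t_ku^k)-se\in-K\text{ for large }k.\end{array}$$

Its conclusion is equivalent to $d(x^0+t_ku,G_s)=o(t_k)$.

We denote by $\mathbb Q_{\mathbf L}(x^0)$ the weaker condition in which $-K$ is replaced by $\mathbf L_K$ in the conclusion. It asks only that the component of $g$ orthogonal to $\mathbf L_K$ vanish at $x^0+t_ku^k$. *It holds automatically if $\operatorname{int}K\ne\emptyset$*, and also if that component is affine. The level to which these conditions refer will be clear from the context.

In the next proposition, parts (i) and (ii) repeat the argument of [9, Theorem 1], keeping track of the constant. Part (iii) is in the spirit of Gould, Tolle [12].

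**Proposition 1** *Let $x^0\in G_s$ and $a>0$.*

*(i) $\mathbb S'_{0,1}$ implies $A_s(x^0)>0$, and $\mathbb S'(a)$ implies $A_s(x^0)\ge a$.*

*(ii) If $\mathbb Q_{0,1}(x^0)$ holds, then $A_s(x^0)\ge a$ implies $\mathbb S'(a)$.*

*(iii) If $\mathbb Q_{0,1}(x^0)$ fails, then for some Lipschitz objective $x^0$ is an isolated minimizer of first order violating $\mathbb S'_{0,1}$.*

**Proof** (i) We may assume $A_s(x^0)<\infty$. Take points $x^k=x^0+t_ku^k\in G_s$, $u^k\in S$, realizing (3). Along a subsequence $u^k\to u$ and the difference quotients tend to some $(y,z)\in(f,g)'_u(x^0)$. For $\eta\in K_s'(x^0)$ we have

$$\langle\eta,g(x^k)-g(x^0)\rangle=\langle\eta,g(x^k)-se\rangle\le0.$$

So $(y,z)$ is admissible and $D(y)=A_s(x^0)$. Now apply Lemma 1.

(ii) By $\mathbb Q_{0,1}(x^0)$, each admissible pair is obtained along feasible points $x^0+t_ku^k$ with $\|u^k\|\to1$. Hence $D(y)\ge A_s(x^0)$.

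(iii) There are $u$, $t_k$, $z$ as in the hypothesis of $\mathbb Q_{0,1}(x^0)$ with $d(x^0+t_ku,G_s)/t_k\to\delta>0$. Then $u\neq0$, and after rescaling $u\in S$. Choose $c\notin-C$ and put

$$f(x)=\big(\|x-x^0\|-\delta^{-1}d(x,G_s)\big)c.$$

Then $A_s(x^0)\ge D(c)>0$, while the pair $(0,z)$ is admissible. □

For $r>2$ we shall need a mild restriction on the constraint cone.

**Definition 2** *The cone $K$ is $r$-tame if either $r\le2$, or $K$ is a countable union of embedded $C^{\ell,\alpha}$ submanifolds of $\mathbb R^p$ without boundary.*

The manifolds may have any dimensions, and no compatibility between them is required. A semialgebraic set is a finite union of analytic manifolds. So polyhedral, Lorentz and positive semidefinite cones, and their products, are $r$-tame for every $r$.

## 3 The level function and its critical points

If $K$ is a subspace, then $\mathbb Q_{\mathbf L}$ and $\mathbb Q_{0,1}$ coincide. In this section we assume that it is not. Then

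$$\Xi=\{\eta\in K'\cap\mathbf L_K\mid\langle\eta,e\rangle=1\}$$

is nonempty, compact and convex, and $K'=\operatorname{cone}\Xi+\mathbf L_K^\perp$. Put

$$\Omega=g^{-1}(\mathbf L_K),\qquad\gamma(x)=\max_{\eta\in\Xi}\langle\eta,g(x)\rangle,$$

and let $\Xi(x)$ be the set where this maximum is attained. The *level function* $\gamma$ is a scalarization of the kind used in Gerth, Weidner [8]. It is locally Lipschitz, and

$$G_s=\{x\in\Omega\mid\gamma(x)\le s\}. \tag{4}$$

Let $x^0\in\Omega$ and $s=\gamma(x^0)$. Then $K_s'(x^0)=\operatorname{cone}\Xi(x^0)+\mathbf L_K^\perp$, whence

$$z\in-K_s(x^0)\iff z\in\mathbf L_K\ \text{ and }\ \max_{\eta\in\Xi(x^0)}\langle\eta,z\rangle\le0. \tag{5}$$

For $t_k\to+0$, the formula for the directional derivative of a support function (Rockafellar [20, §23]) gives

$$\frac{g(x^k)-g(x^0)}{t_k}\to z\quad\Longrightarrow\quad\frac{\gamma(x^k)-\gamma(x^0)}{t_k}\to\max_{\eta\in\Xi(x^0)}\langle\eta,z\rangle. \tag{6}$$

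When $g$ is $C^1$ we define the *critical set*

$$\Sigma=\{x\in\Omega\mid\exists\,\eta\in K':\ \langle\eta,e\rangle=1,\ \langle\eta,g(x)\rangle=\gamma(x),\ \eta\,g'(x)=0\},$$

where $\eta$ is treated as a row vector.

**Lemma 2** *Suppose that at $x^0\in G_s$ condition $\mathbb Q_{\mathbf L}(x^0)$ holds and $\mathbb Q_{0,1}(x^0)$ fails. Then $\gamma(x^0)=s$. If $g$ is $C^1$, then also $x^0\in\Sigma$.*

**Proof** If $\gamma(x^0)<s$, then $G_s$ and $\Omega$ coincide near $x^0$, and the two conditions are equivalent. Hence $\gamma(x^0)=s$.

Let $g$ be $C^1$ and suppose $x^0\notin\Sigma$. Then the compact convex set $\{\eta g'(x^0)\mid\eta\in\Xi(x^0)\}$ does not meet the subspace $\{\mu g'(x^0)\mid\mu\in\mathbf L_K^\perp\}$. Strict separation gives $w\in\mathbb R^n$ with

$$g'(x^0)w\in\mathbf L_K,\qquad\max_{\eta\in\Xi(x^0)}\langle\eta,g'(x^0)w\rangle<0.$$

Let $g'(x^0)u\in-K_s(x^0)$, $t_k\to+0$ and $\varepsilon>0$. By (5), condition $\mathbb Q_{\mathbf L}(x^0)$ applies to $v=u+\varepsilon w$. It gives $v^k\to v$ with $x^0+t_kv^k\in\Omega$ for large $k$. By (6), $\gamma(x^0+t_kv^k)<s$ for large $k$. Thus

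$$\limsup_k d(x^0+t_ku,G_s)/t_k\le\varepsilon\|w\|.$$

Letting $\varepsilon\to0$ we obtain $\mathbb Q_{0,1}(x^0)$, a contradiction. □

The following lemma is the Hölder form of a result of Morse [18], see Norton [19] and Bates [2]. We prove the version that we use.

**Lemma 3** *Let $\varphi$ be a real $C^{\ell,\alpha}$ function, $\ell\ge1$, on an open set $V\subset\mathbb R^d$. Then $\{\varphi'=0\}$ is a countable union of sets on each of which $|\varphi(x)-\varphi(x')|\le c\|x-x'\|^{\ell+\alpha}$, with $c$ depending on the set.*

**Proof** We first prove the following claim for all $d,\ell\ge0$.

*Let $\mathcal F\subset C^{\ell,\alpha}(V)$ be a finite family of functions vanishing on $A\subset V$. Then there are countably many closed Euclidean balls $B_j$ of dimensions at most $d$, bi-Lipschitz embeddings $\chi_j:B_j\to V$ and sets $A_j\subset B_j$, such that $A=\bigcup_j\chi_j(A_j)$ and*

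$$|F(\chi_j(v))|\le c_j\|v-v^0\|^{\ell+\alpha}\quad\text{for }F\in\mathcal F,\ v^0\in A_j,\ v\in B_j. \tag{7}$$

For $d=0$ this is trivial. For $\ell=0$ it suffices to cover $V$ by closed balls contained in it. Let $d,\ell\ge1$, and argue by induction on $d+\ell$. Denote by $A^*$ the set of points of $A$ where all $F\in\mathcal F$ have zero derivative.

$1^0$. Apply the claim for $(d,\ell-1)$ to $A^*$ and the first partial derivatives of the members of $\mathcal F$. We get $\|F'(\chi_j(v))\|\le c\|v-v^0\|^{\ell-1+\alpha}$. Integration along the Lipschitz curve $\chi_j([v^0,v])$ gives (7).

$2^0$. At a point of $A\setminus A^*$ some $F\in\mathcal F$ has nonzero derivative. By the implicit function theorem, near this point $A$ lies in a hypersurface with a bi-Lipschitz $C^{\ell,\alpha}$ parametrization $\chi$. Apply the claim for $(d-1,\ell)$ to $\chi^{-1}(A)$ and the functions $F\circ\chi$, $F\in\mathcal F$, and compose the resulting embeddings with $\chi$. Countably many such neighbourhoods cover $A\setminus A^*$. This proves the claim.

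Now apply the claim for $(d,\ell-1)$ to the set $\{\varphi'=0\}$ and the partial derivatives of $\varphi$. Integrating as in $1^0$, we get $|\varphi(\chi_j(v))-\varphi(\chi_j(v^0))|\le c\|v-v^0\|^{\ell+\alpha}$ for $v,v^0\in A_j$. The lemma follows because $\chi_j^{-1}$ is Lipschitz. □

The function $\gamma$ is in general nonsmooth, but it has the same property on $\Sigma$.

**Lemma 4** *Let $g$ be $C^{\ell,\alpha}$ with $r=\ell+\alpha>1$, and let $K$ be $r$-tame. Then $\Sigma$ is a countable union of sets $\Sigma_j$ such that*

$$|\gamma(x)-\gamma(x')|\le c_j\|x-x'\|^r\quad\text{for }x,x'\in\Sigma_j. \tag{8}$$

**Proof** $1^0$. Let $r\le2$. Let $\Sigma_j$ consist of the points $x\in\Sigma$ with $\|x\|\le j$ for which the vector $\eta$ in the definition of $\Sigma$ can be chosen with $\|\eta\|\le j$. Take $x,x'\in\Sigma_j$ and such an $\eta$ for $x$. Since $\gamma(x')e-g(x')\in K$, Taylor's formula gives

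$$\gamma(x')\ge\langle\eta,g(x')\rangle\ge\langle\eta,g(x)\rangle-c_j\|x-x'\|^r=\gamma(x)-c_j\|x-x'\|^r.$$

Exchanging $x$ and $x'$ we obtain (8).

$2^0$. Let $r>2$. Write $K$ as a countable union of manifolds $M=H^{-1}(0)$, each $H$ being a $C^{\ell,\alpha}$ submersion on an open subset of $\mathbb R^p$. For each of them put $\Psi(x,s)=H(se-g(x))$. This is a $C^{\ell,\alpha}$ mapping on an open subset of $\mathbb R^{n+1}$.

Let $x\in\Sigma$, with corresponding vector $\eta$, and choose $M$ containing $z=\gamma(x)e-g(x)$. The function $\langle\eta,\cdot\rangle$ is nonnegative on $M$ and vanishes at $z$. Hence $\eta=\mu H'(z)$ for some $\mu$, and

$$\mu\,\Psi'(x,\gamma(x))=(-\eta g'(x),\ \langle\eta,e\rangle)=(0,1).$$

Choose components $\Psi_i$, $i\in I$, whose gradients at $(x,\gamma(x))$ form a basis of the row space of $\Psi'(x,\gamma(x))$. Let $N$ be the set of all points where these components vanish and have independent gradients. It is a $C^{\ell,\alpha}$ manifold containing $(x,\gamma(x))$. The vector $(0,1)$ is normal to $N$ at this point. So $(x,\gamma(x))$ is a critical point of the coordinate function $s$ restricted to $N$.

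There are countably many pairs $(M,I)$, and each $N$ is covered by countably many bi-Lipschitz $C^{\ell,\alpha}$ charts. Applying Lemma 3 in these charts, we split $\Sigma$ into countably many bounded sets on which

$$|\gamma(x)-\gamma(x')|\le c\big(\|x-x'\|+|\gamma(x)-\gamma(x')|\big)^r.$$

Since $\gamma$ is Lipschitz on bounded sets, (8) follows. □

The last lemma of this section is a covering estimate of a known type, compare [2, 7, 17]. Here and in Section 4 we use a consequence of Lebesgue's density theorem. For any $F\subset\mathbb R^m$, almost every $y\in F$ is a density point of $\operatorname{cl}F$, and at such a point

$$d(v,F)=o(\|v-y\|)\quad\text{as }v\to y. \tag{9}$$

**Lemma 5** *Let $F\subset\mathbb R^m$ be bounded, let $\rho\ge1$, and let $\sigma:F\to\mathbb R$ satisfy $|\sigma(y)-\sigma(y')|\le c\|y-y'\|^\rho$. If $\rho=1$, assume in addition that for almost every $y\in F$*

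$$\sigma(y')-\sigma(y)=o(\|y'-y\|^\rho)\quad\text{as }y'\to y,\ y'\in F. \tag{10}$$

*If $\rho<m$, then $\mathcal H^{m-\rho}(\sigma^{-1}(s))=0$ for almost every $s$. If $\rho\ge m$, then $\mathcal H^{m/\rho}(\sigma(F))=0$.*

**Proof** We first show that for $\rho>1$ relation (10) holds at every $y\in F$ satisfying (9). Fix a positive integer $N$, and let $y'\in F$ with $t=\|y'-y\|$ small. Divide the segment $[y,y']$ into $N$ equal parts. By (9) each division point lies within $t/N$ of a point of $F$. So $y$ and $y'$ are joined in $F$ by a chain of $N$ steps of length at most $3t/N$. Hence $|\sigma(y')-\sigma(y)|\le c\,3^\rho N^{1-\rho}t^\rho$. As $N$ is arbitrary, (10) follows.

Thus in all cases (10) holds almost everywhere on $F$. Fix $\varepsilon\in(0,1)$. For a cube $Q$ meeting $F$ put $d_Q=\operatorname{diam}Q$ and $\omega_Q=\operatorname{diam}\sigma(F\cap Q)$.

Every point satisfying (10) lies in a half-open dyadic cube with $d_Q<\varepsilon$ and $\omega_Q\le\varepsilon d_Q^\rho$. The maximal cubes of this kind are disjoint and lie in a fixed bounded set. For them $\sum d_Q^m\le c'$, with $c'$ independent of $\varepsilon$.

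The rest of $F$ is a null set. Cover it by cubes with $d_Q<\varepsilon$ and $\sum d_Q^m<\varepsilon$. For these cubes $\omega_Q\le c\,d_Q^\rho$. The two families together cover $F$, and

$$\sum_Q d_Q^{m-\rho}\omega_Q\le(c+c')\varepsilon,\qquad\sum_Q\omega_Q^{m/\rho}\le c'\varepsilon^{m/\rho}+c^{m/\rho}\varepsilon. \tag{11}$$

The second inequality proves the assertion for $\rho\ge m$.

For $\rho<m$, let $I_Q$ be the smallest closed interval containing $\sigma(F\cap Q)$, and put $\Phi_\varepsilon=\sum_Qd_Q^{m-\rho}\mathbf 1_{I_Q}$. By (11) and Fatou's lemma, $\liminf_j\Phi_{1/j}(s)=0$ for almost every $s$. The cubes with $s\in I_Q$ cover $\sigma^{-1}(s)$, so $\mathcal H^{m-\rho}(\sigma^{-1}(s))=0$ for these $s$. □

## 4 First-order conditions at almost every level

Suppose for the moment that $K$ is not a subspace. For an open ball $U\subset\mathbb R^n$, $a>0$ and $\kappa\ge1$, let $P(U,a,\kappa)$ be the set of those $x\in U\cap\Omega$ for which

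$$D(f(x')-f(x))\ge a\|x'-x\|^\kappa\quad\text{whenever }x'\in U\cap\Omega,\ \gamma(x')\le\gamma(x). \tag{12}$$

We use only rational $a$ and balls with rational centre and radius. For fixed $\kappa$ there are then countably many such sets. By (4), they contain every point $x\in\Omega$ that is an isolated minimizer of order $\kappa$ at the level $s=\gamma(x)$.

The following observation removes $n$ from the estimates.

**Lemma 6** *For $x,x'\in P(U,a,\kappa)$ we have $\|f(x)-f(x')\|\ge a\|x-x'\|^\kappa$.*

**Proof** By symmetry we may assume $\gamma(x')\le\gamma(x)$. Use (12) and $D(y)\le\|y\|$. □

So the restriction of $f$ to $P=P(U,a,\kappa)$ has an inverse $\psi$. It is defined on the bounded set $f(P)\subset\mathbb R^m$ and is Hölder with exponent $1/\kappa$.

**Proposition 2** *Let $g$ be $C^{\ell,\alpha}$ with $r=\ell+\alpha>\kappa\ge1$, and let $K$ be $r$-tame. Denote by $R_s$ the set of isolated minimizers of order $\kappa$ of (2) at which $\mathbb Q_{\mathbf L}$ holds and $\mathbb Q_{0,1}$ fails. If $r<m\kappa$, then $\mathcal H^{m\kappa-r}(R_s)=0$ for almost every $s$. If $r\ge m\kappa$, then $\mathcal H^{m\kappa/r}(\{s\mid R_s\ne\emptyset\})=0$.*

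**Proof** If $K$ is a subspace, all $R_s$ are empty. Otherwise, by Lemmas 2 and 4, $R_s$ is covered by the sets $P\cap\Sigma_j\cap\gamma^{-1}(s)$, where $P=P(U,a,\kappa)$.

Fix $P$ and $j$, and put $F=f(P\cap\Sigma_j)$ and $\sigma=\gamma\circ\psi$ on $F$. By (8) and Lemma 6,

$$|\sigma(y)-\sigma(y')|\le c_ja^{-r/\kappa}\|y-y'\|^{r/\kappa}.$$

So Lemma 5 applies with $\rho=r/\kappa>1$. We have $P\cap\Sigma_j\cap\gamma^{-1}(s)=\psi(\sigma^{-1}(s))$, and $\psi$ sends $\mathcal H^q$-null sets to $\mathcal H^{\kappa q}$-null sets. Taking the countable union over $P$ and $j$ gives both assertions. □

We can now state the main result.

**Theorem 1 (First-order conditions at almost every level)** *Consider problems (2) with closed convex cones $C\ne\mathbb R^m$ and $K$, and with $e\in\operatorname{ri}K$. Let $f$ be $C^{0,1}$, let $g$ be $C^{\ell,\alpha}$ with $r=\ell+\alpha\ge1$, and let $K$ be $r$-tame (no restriction if $r\le2$). Then there are sets $E_s\subset G_s$, $s\in\mathbb R$, with the following properties.*

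**(Characterization)** *Let $x^0\in G_s\setminus E_s$. If $\operatorname{int}K=\emptyset$, assume $\mathbb Q_{\mathbf L}(x^0)$. Then $x^0$ is an isolated minimizer of first order of (2) if and only if $\mathbb S'_{0,1}$ holds. Moreover, for every $a>0$,*

$$A_s(x^0)\ge a\iff\mathbb S'(a).$$

**(Size of the Exceptional Sets)** *For every $s$, the set $E_s$ contains no point satisfying $\mathbb Q_{0,1}$. If $r<m$, then*

$$\mathcal H^{m-r}(E_s)=0\quad\text{for almost every }s.$$

*If $r\ge m$, then $E_s$ is empty for almost every $s$, and more precisely*

$$\mathcal H^{m/r}(\{s\mid E_s\ne\emptyset\})=0.$$

**Proof of the Characterization** Define $E_s$ as the set of points $x\in G_s$ at which $\mathbb Q_{\mathbf L}(x)$ holds and $\mathbb S'(a)$ fails for some real $a$ with $0<a\le A_s(x)$. The Characterization follows from this definition, from Proposition 1(i), and from the implication $\mathbb S'(a)\Rightarrow\mathbb S'_{0,1}$. □

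**Proof of the Size Estimates** By Proposition 1(ii), $\mathbb Q_{0,1}$ fails at every point of $E_s$. For $r>1$ the estimates therefore follow from Proposition 2 with $\kappa=1$. It remains to treat $r=1$, and we may assume that $K$ is not a subspace.

$1^0$. For $P=P(U,a,1)$ let $P^*$ be the set of $x\in P$ such that, at the level $\gamma(x)$, condition $\mathbb Q_{\mathbf L}(x)$ holds and $\mathbb S'(a)$ fails. We check that the sets $P^*\cap\gamma^{-1}(s)$ cover $E_s$.

Let $x\in E_s$. By Lemma 2, $\gamma(x)=s$. By Lemma 1 there is an admissible pair $(y,z)$ with $\max(0,D(y))<A_s(x)$. Choose a rational $a$ strictly between these two numbers. Then $\mathbb S'(a)$ fails at $x$, and $x\in P(U,a,1)$ for a suitable $U$.

$2^0$. Fix $P=P(U,a,1)$ and put $F=f(P)$. By Lemma 6, $\psi$ and $\sigma=\gamma\circ\psi$ are Lipschitz on $F$. Extend $\sigma$ to a Lipschitz function on $\mathbb R^m$. We prove the following claim.

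*Let $x^0\in P$, and let $y^0=f(x^0)$ be a density point of $\operatorname{cl}F$ at which $\sigma$ is differentiable with $\sigma'(y^0)\ne0$. Then $x^0\notin P^*$.*

Put $s=\gamma(x^0)$ and assume $\mathbb Q_{\mathbf L}(x^0)$. Let $(y,z)$ be an admissible pair, obtained from $u\in S$ and $t_k\to+0$. By $\mathbb Q_{\mathbf L}(x^0)$ there are $u^k\to u$ with $x^k=x^0+t_ku^k\in U\cap\Omega$ for large $k$. These points need not be feasible at the level $s$. However, by (5) and (6),

$$\tau_k:=\max\big(\gamma(x^k)-s,\ t_k^2\big)=o(t_k).$$

Choose $v\in\mathbb R^m$ with $\sigma'(y^0)v=2$. By (9) there are points $y^k\in F$ with $y^k=y^0+\tau_kv+o(\tau_k)$. Put $\bar x^k=\psi(y^k)\in P$. For large $k$,

$$\gamma(\bar x^k)=\sigma(y^k)=s+2\tau_k+o(\tau_k)\ge\gamma(x^k).$$

We may therefore apply (12) at $\bar x^k$, with $x'=x^k$:

$$D\big(f(x^k)-f(\bar x^k)\big)\ge a\|x^k-\bar x^k\|.$$

Both $f(\bar x^k)-f(x^0)$ and $\bar x^k-x^0$ are $O(\tau_k)$, hence $o(t_k)$. Dividing by $t_k$ and passing to the limit gives $D(y)\ge a$. By Lemma 1, $\mathbb S'(a)$ holds at $x^0$, which proves the claim.

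$3^0$. By the claim and the theorems of Lebesgue and Rademacher, $\sigma'=0$ at almost every point of $f(P^*)$. So Lemma 5 applies, with $\rho=1$, to the restriction of $\sigma$ to $f(P^*)$.

If $m=1$, it shows that $\gamma(P^*)$ is a null set. If $m>1$, it shows that $\mathcal H^{m-1}(P^*\cap\gamma^{-1}(s))=0$ for almost every $s$, because $\psi$ is Lipschitz. Together with $1^0$ this completes the proof. □

Since $\mathbb Q_{0,1}$ implies $\mathbb Q_{\mathbf L}$, the case $s=0$ of Theorem 1 contains the reversal of [9]. We also obtain a statement for arbitrary right-hand sides.

**Corollary 1** *Let $f$ be $C^{0,1}$, let $g$ be $C^{m-1,1}$, and let $K$ be $m$-tame with $\operatorname{int}K\ne\emptyset$. Then for almost every $b\in\mathbb R^p$ the isolated minimizers of first order of the problem*

$$f(x)\to\min\nolimits_C,\quad g(x)-b\in-K,$$

*are exactly its feasible points satisfying $\mathbb S'_{0,1}$.*

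**Proof** We may assume $K\ne\mathbb R^p$. By Theorem 1, the set of $b$ for which the assertion fails meets every line parallel to $e$ in a null set. By Fubini's theorem it suffices to show that this set is measurable.

Let $\gamma_b$ be the level function of $g-b$. It is continuous in $(x,b)$. By Proposition 1, Lemmas 1 and 2, and relations (5) and (6), the set in question is the projection of the set of pairs $(x,b)$ with the following three properties:

- $\gamma_b(x)=0$;
- for some positive integer $j$ there is no $x'$ with $\|x'-x\|<1/j$, $\gamma_b(x')\le0$ and $D(f(x')-f(x))<\|x'-x\|/j$;
- for every positive integer $j$ there is $x'$ with $0<\|x'-x\|<1/j$ and $\max\big(D(f(x')-f(x)),\gamma_b(x')\big)<\|x'-x\|/j$.

For fixed $j$, each statement "there is $x'$" defines a projection of a $\sigma$-compact set. Hence these pairs form a Borel set. Its projection is analytic, and so Lebesgue measurable. □

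For $r>1$ our proof shows that $\mathbb Q_{0,1}$ is usually satisfied at the minimizers. For $r=1$ this is false, even with one objective. Theorem 1 then applies to minimizers which the reversal of [9] does not reach.

**Example 1** *Let $n=2$, $m=p=1$, $C=K=\mathbb R_+$ and $e=1$. Let $\varphi:\mathbb R\to\mathbb R$ be continuous, equal to $j$ on $[j-\frac14,j+\frac14]$ for each integer $j$, and affine on the remaining intervals. With $t_k=4^{-k}$, $k\in\mathbb Z$, put*

$$g(x_1,0)=x_1,\qquad g(x_1,x_2)=t_k\,\varphi(x_1/t_k)\quad\text{for }t_k\le|x_2|\le2t_k,$$

*and interpolate affinely in $x_2$ between these strips. Let $f(x)=2|x_2|-x_1$. Then $x^0=(s,0)$ is an isolated minimizer of first order of (2) for every $s$, and $\mathbb Q_{0,1}(x^0)$ fails for almost every $s$.*

Since $|\varphi(t)-t|\le\frac14$, the function $g$ is Lipschitz and $|g(x)-x_1|\le|x_2|$. Feasible points satisfy $x_1-s\le|x_2|$, and so $f(x)-f(x^0)\ge\max(|x_1-s|,|x_2|)$.

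Put $j_k=\lfloor4^ks\rfloor+1$. For almost every $s$ we have $j_k-4^ks\to0$ along a subsequence $k\to+\infty$. Let $u=(0,\frac32)$. For large $k$ in this subsequence and $\|u'-u\|\le\frac18$ we get $g(x^0+t_ku')=t_kj_k>s$. At the same time $(t_kj_k-s)/t_k\to0$. Thus $\mathbb Q_{0,1}(x^0)$ fails.

## 5 Sharpness of the estimates and of the hypotheses

Functions with large sets of critical values go back to Whitney [22]. Following an idea of Grinberg [13], we use sums of functions of one variable. We take the summands strictly increasing, which turns the critical points into isolated minimizers.

For an integer $N\ge1$ and $0<\lambda<1/(2N+1)$ define

$$Z=Z(N,\lambda)=\Big\{\sum_{l\ge1}j_l\lambda^l\ \Big|\ j_l\in\mathbb Z,\ |j_l|\le N\Big\}.$$

Its convex hull is $J=[-\beta,\beta]$, where $\beta=N\lambda/(1-\lambda)<\frac12$. The intervals $\lambda(j+J)$, $|j|\le N$, are disjoint. So $Z$ is a self-similar Cantor set of Hausdorff dimension $\log(2N+1)/\log(1/\lambda)$.

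**Lemma 7** *For $r=\ell+\alpha>1$ there is a strictly increasing $C^{\ell,\alpha}$ function $h:\mathbb R\to\mathbb R$ such that $h'=0$ on $Z$ and*

$$h\Big(\sum_{l\ge1}j_l\lambda^l\Big)=\sum_{l\ge1}j_l\lambda^{rl}\qquad(j_l\in\mathbb Z,\ |j_l|\le N). \tag{13}$$

**Proof** Take $\theta\in C^\infty(\mathbb R)$, positive on $(0,1)$ and zero elsewhere. To each component $(t_0,t_0+\delta)$ of $J\setminus Z$ assign the function $\delta^{r-1}\theta((t-t_0)/\delta)$.

These functions have non-overlapping supports, and their derivatives of order at most $\ell-1$ are $O(\delta^\alpha)$. Their sum therefore converges in $C^{\ell-1}$. Their derivatives of order $\ell-1$ have a common $\alpha$-Hölder constant, so the sum is $C^{\ell-1,\alpha}$.

Add a $C^\infty$ function that vanishes on $J$ and is positive elsewhere, and call the result $q$. Then $h_0(t)=\int_0^tq$ is $C^{\ell,\alpha}$ and strictly increasing, and $h_0'=0$ on $Z$.

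For $t\in J$ and $|j|\le N$ we have $q(\lambda(j+t))=\lambda^{r-1}q(t)$. Hence

$$h_0(\lambda(j+t))=h_0(\lambda j)+\lambda^rh_0(t).$$

The gaps between consecutive intervals $\lambda(j+J)$ have equal length, so $h_0(\lambda j)=c_0j$ with $c_0>0$. The function $h=\lambda^rh_0/c_0$ satisfies $h(\lambda(j+t))=\lambda^r(j+h(t))$. Iteration gives (13). □

**Theorem 2 (Sharpness)** *Let $C\ne\{0\}$ be a pointed closed convex cone in $\mathbb R^m$, let $r=\ell+\alpha\ge1$ and let $\varepsilon>0$. There is a problem (2) with $n=m$, $p=1$, $K=\mathbb R_+$, $e=1$, linear $f$ and $g\in C^{\ell,\alpha}$, having the following property.*

**(Case $r<m$)** *For every $s\in[0,1]$, the isolated minimizers of first order violating $\mathbb S'_{0,1}$ form a nonempty set of Hausdorff dimension greater than $m-r-\varepsilon$.*

**(Case $r\ge m$)** *The levels at which such a minimizer exists form a set of Hausdorff dimension greater than $m/r-\varepsilon$.*

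**Proof** We may assume $r>1$, since the case $r=1$ follows by taking a slightly larger exponent.

Let $T$ be a matrix whose rows form a basis of $\mathbb R^m$ contained in $\operatorname{int}C'$. Then $T(C\setminus\{0\})\subset\operatorname{int}\mathbb R^m_+$. With $h$ from Lemma 7 and an integer $W\ge2$, put

$$f(x)=-T^{-1}x,\qquad g(x)=\sum_{i=1}^mW^{i-1}h(x_i). \tag{14}$$

Let $s=g(x^0)$. Since $h$ is strictly increasing, $x\in G_s$ implies $x-x^0\notin\operatorname{int}\mathbb R^m_+$. On the compact set $S\setminus\operatorname{int}\mathbb R^m_+$ we have $f(u)\notin-C$, so $D(f(u))$ has a positive minimum there. Thus $x^0$ is an isolated minimizer of first order.

If $x^0\in Z^m$, then $g'(x^0)=0$. For $u\in S\cap T(C)$ the pair $(f(u),0)$ is admissible and $D(f(u))\le0$. So $\mathbb S'_{0,1}$ fails at every point of $Z^m$. It remains to choose $N$, $W$ and $\lambda$.

$1^0$. Let $r<m$, and fix a rational $\tau\in(r,m)$. Choose integers $V,W\ge2$ such that

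$$N=VW\quad\text{and}\quad M=VW^m\quad\text{satisfy}\quad M=N^\tau.$$

Suitable powers of 2 do this with $N$ arbitrarily large. Put $\lambda=M^{-1/r}$. For large $N$ we have $\lambda<1/(2N+1)$.

Every integer $v\in[0,M)$ has at least $V^{m-1}$ representations

$$v=\sum_{i=1}^mj_iW^{i-1},\qquad j_i\in\mathbb Z,\ |j_i|\le N.$$

To see this, choose $j_1,\dots,j_{m-1}\in[0,N)$ successively, so that $W^k$ divides $v-\sum_{i\le k}j_iW^{i-1}$ for each $k\le m-1$. There are $V$ choices at each step. The integer $j_m$ is then determined. It satisfies $|j_m|<N$, because both $v$ and $\sum_{i<m}j_iW^{i-1}$ lie in $[0,NW^{m-1})$.

Write $s\in[0,1]$ as $\sum_{l\ge1}v_lM^{-l}$ with integer digits $0\le v_l<M$. For each $l$ choose one of these $V^{m-1}$ representations $j^l\in\mathbb Z^m$ of $v_l$. By (13), the point $x=\sum_lj^l\lambda^l$ belongs to $Z^m\cap g^{-1}(s)$. Independent uniform choices define a probability measure on this set.

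Two sequences that first differ at place $l$ give points at distance at least $(1-2\beta)\lambda^l$. So a set of smaller diameter has measure at most $V^{-(m-1)l}$. By the mass distribution principle, the dimension of $Z^m\cap g^{-1}(s)$ is at least

$$\frac{\log V^{m-1}}{\log(1/\lambda)}=r\,\frac{\log(N^m/M)}{\log M}=r\Big(\frac m\tau-1\Big).$$

This tends to $m-r$ as $\tau\to r$.

$2^0$. Let $r\ge m$. Take $N=1$, $W=3$ and $\lambda<\frac13$. The sums $\sum_ij_i3^{i-1}$ with $|j_i|\le1$ run over all integers of modulus at most $(3^m-1)/2$. Since $\lambda^r<3^{-m}$, formula (13) gives

$$g(Z^m)=Z\big((3^m-1)/2,\ \lambda^r\big).$$

This set has dimension $m\log3/(r\log(1/\lambda))$, which tends to $m/r$ as $\lambda\to\frac13$. □

In particular, for $m\ge2$ the class $C^{m-1,1}$ in Corollary 1 cannot be replaced by $C^{m-1,\alpha}$ with any $\alpha<1$.

**Remark 1** *Take the function $g$ of part $1^0$ in $n>r$ variables. By Proposition 1(ii), $\mathbb Q_{0,1}$ fails at some feasible point for every $s\in[0,1]$. So for $m\le r<n$, Theorem 1 cannot be obtained by proving regularity of all feasible points. Proposition 1(iii) also shows that the exceptional levels must be allowed to depend on $f$.*

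The next example shows that tameness cannot be omitted from Theorem 1 when $r>2$.

**Example 2** *Let $m\ge3$ and $C=\mathbb R^m_+$. There are a linear $f$, a real analytic $g$, a closed convex cone $K$ and $e\in\operatorname{int}K$, such that for every $s\in[0,1]$ problem (2) has isolated minimizers of first order violating $\mathbb S'_{0,1}$. For any given $\varepsilon>0$, the data can be chosen so that these minimizers form a set of dimension greater than $m-2-\varepsilon$.*

Take the problem (14) with an exponent slightly larger than 2, and denote its constraint function by $w$. It is $C^2$. Let $\iota$ be the inverse stereographic projection of $\mathbb R^m$ into the unit sphere of $\mathbb R^{m+1}$. Choose a $C^2$ function $\tilde w$ on this sphere with $\tilde w\circ\iota=w$ near $Z^m$.

For small $\delta>0$ the positively homogeneous function

$$\varphi(z)=\|z\|\big(1+\delta\,\tilde w(z/\|z\|)\big),\qquad\varphi(0)=0,$$

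is convex. Indeed, at a unit vector $z$ its Hessian annihilates $z$ and equals $I+O(\delta)$ on $z^\perp$. Put

$$K=\operatorname{epi}\varphi,\qquad e=(0,\delta),\qquad g(x)=-(\iota(x),1).$$

Then $x\in G_s$ exactly when $\tilde w(\iota(x))\le s$, so $\gamma=w$ near $Z^m$. Each $x^0\in Z^m$ is therefore an isolated minimizer of first order at the level $s=w(x^0)$.

Since $\gamma'(x^0)=0$, relations (5) and (6) give $g'(x^0)u\in-K_s(x^0)$ for every $u$. Hence $\mathbb S'_{0,1}$ fails, as in Theorem 2.

This example concerns one line of right-hand sides. We leave open whether tameness can be omitted from Corollary 1.

The last example shows that equalities need a qualification even when their right-hand sides are perturbed. No finite smoothness independent of $n$ can replace it.

**Example 3** *Let $m=p=1$, $C=\mathbb R_+$ and $K=\{0\}$. For every integer $k\ge1$ there are $n$, a Lipschitz $f$ and a $C^k$ function $g$ on $\mathbb R^n$ with the following property. For every irrational $b\in(0,1)$, the problem $f(x)\to\min$, $g(x)=b$, has an isolated minimizer of first order violating $\mathbb S'_{0,1}$.*

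Take $\lambda=\frac17$ and $X=Z(1,\lambda)^n\subset[-\frac16,\frac16]^n$, with $n$ so large that $M=3^n>7^k$. The cubes of generation $l\ge1$ are

$$Q=c_Q+\lambda^l\big[-\tfrac13,\tfrac13\big]^n,\qquad c_Q=\sum_{i\le l}j^i\lambda^i,\quad j^i\in\{-1,0,1\}^n.$$

Number the elements of $\{-1,0,1\}^n$ from $0$ to $M-1$, and let $\nu(Q)$ be the number of $j^l$. Choose a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to 1 on $[-\frac13,\frac13]^n$ and supported in $(-\frac12,\frac12)^n$. Put

$$f(x)=d(x,X),\qquad g(x)=\sum_{l\ge1}\ \sum_{Q\text{ of generation }l}\nu(Q)\,M^{-l}\,\chi\big((x-c_Q)/\lambda^l\big).$$

Within one generation the supports are disjoint, and for $l\ge2$ each lies in the parent cube. Since $M\lambda^k>1$, the series converges in $C^k$. Every term is locally constant near $X$, so $g'=0$ on $X$.

On a cube of generation $l$, the values of $g$ lie in a closed interval of length $M^{-l}$. The base $M$ digits of its left end are the numbers of the ancestors of the cube, followed by its own number.

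The digits of an irrational $b\in(0,1)$ determine cubes $Q_1\supset Q_2\supset\cdots$ shrinking to a point $x^0\in X$ with $g(x^0)=b$. No other cube meets $g^{-1}(b)$. If $g(x)=b$ and $x\in Q_l\setminus Q_{l+1}$, then $x$ lies in no cube of generation $l+1$. Hence

$$f(x)\ge\frac{\lambda^{l+1}}6\ge\frac{\|x-x^0\|}{42\sqrt n}.$$

So $x^0$ is an isolated minimizer of first order.

On the other hand, $x^0$ is a limit of other points of $X$, where $f=0$. Together with $g'(x^0)=0$, this gives $(0,0)\in(f,g)'_u(x^0)$ for some $u\in S$. Thus $\mathbb S'_{0,1}$ fails.
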